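\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\tr}{{\mathsf T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Global Optimality of Stationary Points in Observer-based Dynamic Linear Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The observable stationary points of observer-based dynamic linear quadratic regulation satisfy a pair of coupled Sylvester equations, but these equations do not tell whether a stationary point is optimal or unique. This paper gives conditions that decide this on the whole stabilizing domain. Suppose that the initial estimation error is uncorrelated with the initial estimate and lies below a threshold that depends on the problem data. For every single-output plant, all stationary points are then global minimizers. For every single-input plant, so are all observable stationary points and all local minimizers. Both statements on stationary points are sharp in the numbers of inputs and outputs. For single-output plants whose standard design is observable, a small correlation is also allowed: there is exactly one stationary point, and it is the global minimizer. Some accuracy is indispensable. With a large uncorrelated error, a single-input single-output plant of order $n$ can have $\binom{2n}{n}-1$ strict local minimizers that are not global. For first-order plants we determine the best plant-independent threshold.
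\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} linear quadratic regulator (LQR) is the standard test case for policy optimization. With full state feedback and a nondegenerate initial state, its cost has exactly one stationary point, the global minimizer~\cite{fazel}. A vanishing gradient therefore certifies optimality. It is natural to ask how much of this survives when only outputs are measured.

Much is known for dynamic controllers whose matrices are all free. In linear quadratic Gaussian (LQG) control, every controllable and observable full-order stationary point is globally optimal~\cite{tang}, and optimality can be tested in the frequency domain~\cite{li}. Zheng and Tang~\cite{zheng} recently proved that every local minimizer of the full-order LQG cost is global. In the deterministic problem with a random initial state, there is at most one observable stationary point~\cite{dlqr}.

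These results do not transfer to observer-based controllers, in which only a controller gain $K$ and an observer gain $L$ are varied. For LQG, this parameterization has non-unique stationary points~\cite{mohammadi}. Duan \emph{et al.}~\cite{odlqr} studied the deterministic version, \textbf{observer-based dynamic LQR} (\texttt{OD-LQR}). Their main theorem shows that observable stationary points satisfy two Sylvester equations whose coefficients depend on the unknown gains. If the initial estimate and its error are uncorrelated, the standard pair $(K^\star,L^\star)$ obtained from two Riccati equations is stationary. The first version of~\cite{odlqr} describes the stationary set as collapsing to this pair. The revised version proves this for observable stationary points that already contain $K^\star$ or $L^\star$. It also exhibits a suboptimal saddle point, so stationary points are in general neither unique nor optimal. We know of no earlier condition under which all stationary points of \texttt{OD-LQR} are optimal.

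In this work, we obtain such conditions in terms of the size $\eps$ of the initial estimation error and the numbers $m$ of inputs and $d$ of outputs. The results are as follows.
\begin{enumerate}
\item Let the initial estimate and its error be uncorrelated, and let $\eps$ be small. If $d=1$, every stationary point is a global minimizer. If $\min(m,d)=1$, so is every observable stationary point and every local minimizer. For arbitrary $m$ and $d$, a suboptimal stationary point must have an observer gain larger than a negative power of $\eps$ [Theorem~\ref{thm:main}].
\item Let $d=1$ and let the standard pair be observable. For small $\eps$ and small correlation, there is exactly one stationary point. It is the global minimizer, and we bound its distance from the standard pair [Theorem~\ref{thm:corr}].
\item The conditions $d=1$ and $\min(m,d)=1$ for stationary points are exact. For each excluded pair $(m,d)$, there is a plant for which the corresponding conclusion fails for all small $\eps$ [Theorem~\ref{thm:mimo}].
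\item Zero correlation alone does not make the stationary set collapse. For $m=d=1$, every order $n$, and large $\eps$, there can be $\binom{2n}{n}-1$ observable strict local minimizers that are not global [Theorem~\ref{thm:many}]. For $n=m=d=1$, we find the best plant-independent threshold [Proposition~\ref{prop:scalar}].
\end{enumerate}

The first two results do not follow from continuity in $\eps$. At $\eps=0$ the cost does not depend on $L$, and for $\eps>0$ it need not be coercive in $L$. The main work is to obtain estimates that remain valid as the observer poles approach the unit circle and, for one input, as $L$ tends to infinity. Except for first-order plants, our thresholds are not explicit.

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:main} proves the optimality results, Section~\ref{sec:examples} shows that their hypotheses are needed, and Section~\ref{sec:conclusion} concludes.

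\textbf{Notations.} The Frobenius norm is $\|\cdot\|$, and $[M_1;M_2]$ stacks two matrices. A rational matrix function $F(\lambda)=\sum_{j\ge0}F_j\lambda^j$ is \emph{stable} if it has no pole in $|\lambda|\le1$. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to the unit circle, so $\|F\|_2^2=\sum_j\|F_j\|^2$. We write $F^\sim(\lambda)=F(1/\lambda)^\tr$, and $\Pi$ deletes the negative powers from a Fourier series. If $U$ and $U^{-1}$ are stable, the maps $F\mapsto\Pi(U^\sim F)$ and $F\mapsto\Pi(FU^\sim)$ are inverted on stable functions by replacing $U$ with $U^{-1}$.

\section{Problem Statement}
\label{sec:problem}
\subsection{Linear Quadratic Control with an Observer}
Consider the plant and the controller
\begin{align*}
x_{t+1}&=Ax_t+Bu_t, & y_t&=Cx_t,\\
\xi_{t+1}&=(A-BK-LC)\xi_t+Ly_t, & u_t&=-K\xi_t,
\end{align*}
with $x_t,\xi_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^d$. Put $A_K=A-BK$ and $A_L=A-LC$. Let $\mathbb K$ and $\mathbb L$ be the sets of gains for which these matrices are Schur stable. With the error $e_t=x_t-\xi_t$, the state $\bar z_t=[x_t;e_t]$ obeys
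\[
\bar z_{t+1}=\hat A\bar z_t,\qquad \hat A=\begin{bmatrix}A_K&BK\\0&A_L\end{bmatrix}.
\]
We keep the assumptions of~\cite{odlqr} throughout.

\begin{assumption}
\label{ass}
$Q\succeq0$, $R\succ0$, $(A,B)$ is controllable, $(C,A)$ and $(Q^{1/2},A)$ are observable, and $C$ has full row rank. The matrix $Y=\mathbb E[\bar z_0\bar z_0^\tr]$ is positive definite and does not depend on the gains.
\end{assumption}

\begin{problem}[\texttt{OD-LQR}]
Minimize $J(K,L)=\mathbb E\sum_{t\ge0}(x_t^\tr Qx_t+u_t^\tr Ru_t)$ over $\mathbb K\times\mathbb L$.
\end{problem}

We have $J=\Tr(SY)$, where $\bar z_0^\tr S\bar z_0$ is the cost incurred from $\bar z_0$. Let $\Omega=\sum_t\hat A^tY(\hat A^\tr)^t$. Subscripts such as $S_{22}$ denote $n\times n$ blocks. A pair $(K,L)$ is \emph{observable} if $(K,A-BK-LC)$, or equivalently $(K,A_L)$, is observable.

We parameterize $Y$ by
\begin{equation}
\label{eq:Y}
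\mathbb E[\xi_0\xi_0^\tr]=X,\qquad \mathbb E[e_0e_0^\tr]=\eps^2E,\qquad \mathbb E[e_0\xi_0^\tr]=\eps D .
\end{equation}
Here $X,E\succ0$ are fixed, $\eps>0$ is the size of the error, and $D$ is the normalized correlation. Thus $Y_{22}=\eps^2E$ and $Y_{12}^\tr=\eps^2E+\eps D$. The condition $Y_{22}=Y_{12}^\tr$ of~\cite{odlqr} is $D=0$. It holds, for example, when $\xi_0$ is a least-squares estimate of $x_0$. We call $(A,B,C,Q,R,X,E)$ the \emph{data}.

\subsection{The Standard Pair}
Let $P$ be the stabilizing solution of the LQR Riccati equation, and put $H=R+B^\tr PB$ and $K^\star=H^{-1}B^\tr PA$. By~\cite[Prop.~3]{dlqr}, the equation
\[
\Omega^\star=E+A\Omega^\star A^\tr-A\Omega^\star C^\tr V^{-1}C\Omega^\star A^\tr,\qquad V=C\Omega^\star C^\tr,
\]
has a unique positive definite solution, and $L^\star=A\Omega^\star C^\tr V^{-1}$ lies in $\mathbb L$. The standard pair $(K^\star,L^\star)$ does not depend on $\eps$ or $D$.

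Replacing $(C,L)$ with $(V^{-1/2}C,LV^{1/2})$ preserves the closed loop and changes $\|L\|$ by at most a constant factor. We therefore take $V=I$ in the formulas below. With $A_\star=A-L^\star C$,
\begin{equation}
\label{eq:filter}
\Omega^\star=E+A_\star\Omega^\star A_\star^\tr,\qquad A_\star\Omega^\star C^\tr=0 .
\end{equation}

\subsection{Cost Function in the \texttt{OD-LQR} Problem}
Put $\tilde K=K^\star-K$, $\tilde L=L^\star-L$, $\hat L=[L^\star;\tilde L]$ and $\mathcal C=H^{1/2}[\tilde K\ \ K]$. Define the stable functions
\begin{align*}
W&=H^{1/2}\big(I+\lambda\tilde K(I-\lambda A_K)^{-1}B\big), & \Phi&=K(I-\lambda A_L)^{-1},\\
\eta&=(I-\lambda A_L)^{-1}\tilde L, & q&=K\eta,\qquad \phi=I+\lambda C\eta .
\end{align*}
Since $A_K=A_{K^\star}+B\tilde K$ and $A_L=A_\star+\tilde LC$, the inverses
\[
W^{-1}=\big(I-\lambda\tilde K(I-\lambda A_{K^\star})^{-1}B\big)H^{-1/2},\qquad
\psi:=\phi^{-1}=I-\lambda C(I-\lambda A_\star)^{-1}\tilde L
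\]
are stable too. Direct calculation gives
\begin{gather}
\eta=\tilde L\phi+\lambda A_\star\eta,\qquad \eta\psi=(I-\lambda A_\star)^{-1}\tilde L,\label{eq:eta}\\
\mathcal C(I-\lambda\hat A)^{-1}=\big[H^{1/2}\tilde K(I-\lambda A_K)^{-1}\ \ \ W\Phi\big].\label{eq:blocks}
\end{gather}
Finally, let $\tilde S=\sum_t(\hat A^\tr)^t\mathcal C^\tr\mathcal C\hat A^t$, $\Sigma_K=\sum_tA_K^tX(A_K^\tr)^t$, and
\[
\mathcal T=\mathcal C(I-\lambda\hat A)^{-1}\hat L=\mathcal T_K+Wq,\qquad
\mathcal T_K=H^{1/2}\tilde K(I-\lambda A_K)^{-1}L^\star .
\]
The next lemma is the classical separation argument in this notation. The revised version of~\cite{odlqr} also completes the square, to bound the cost from below.

\begin{lemma}[Cost Decomposition]
\label{lem:cost}
Let $f(K)=\Tr(\tilde S_{11}X)$ and $g(K,L)=\|\mathcal T\|_2^2$.
\begin{enumerate}
\item[a)] $S=\diag(P,0)+\tilde S$, and $S_{22}\succ0$ if and only if $(K,L)$ is observable.
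\item[b)] The sublevel sets of $f$ are compact subsets of $\mathbb K$.
\item[c)] If $D=0$, then $J=J(K^\star,L^\star)+f+\eps^2g$. The global minimizers are the pairs with $K=K^\star$ and $q=0$, that is,
\begin{equation}
\label{eq:opt}
\mathbb O=\{(K^\star,L): L\in\mathbb L,\ K^\star A_\star^j(L-L^\star)=0\text{ for all }j\ge0\}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
a) By the Riccati equation, the stage cost equals $x_t^\tr Px_t-x_{t+1}^\tr Px_{t+1}+\|\mathcal C\bar z_t\|^2$. Summing gives the formula for $S$. By~\eqref{eq:blocks}, $v^\tr S_{22}v=\|W\Phi v\|_2^2$, which vanishes exactly when $\Phi v=0$.

b) Since $\tilde S_{11}\succeq\tilde K^\tr H\tilde K$, sublevel sets are bounded. The recursion $A_K^{t+1}=A_{K^\star}A_K^t+B\tilde KA_K^t$ bounds $\sum_t\|A_K^t\|^2$ by a constant times $1+f(K)$. By Fatou's lemma, every limit point of a sublevel set lies in $\mathbb K$, where $f$ is continuous.

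c) Let $\mathcal I=[I;I]$. Then $Y=\diag(X,0)+\eps^2\mathcal IE\mathcal I^\tr$ and $\hat A\mathcal I=\mathcal IA_\star+\hat LC$. By~\eqref{eq:filter}, the solution of $\Omega=Y+\hat A\Omega\hat A^\tr$ is
\begin{equation}
\label{eq:Omega}
\Omega=\diag(\Sigma_K,0)+\eps^2\mathcal I\Omega^\star\mathcal I^\tr+\eps^2\sum_t\hat A^t\hat L\hat L^\tr(\hat A^\tr)^t .
\end{equation}
Insert this into $J=\Tr(PY_{11})+\Tr(\mathcal C\Omega\mathcal C^\tr)$, and note that $\mathcal C\mathcal I=H^{1/2}K^\star$ is constant. The nonnegative terms $f$ and $g$ both vanish exactly when $\tilde K=0$ and $q=0$. Equation~\eqref{eq:eta} turns this into~\eqref{eq:opt}.
\end{proof}

If the standard pair is observable, it is the only element of $\mathbb O$. The question is whether $J$ has stationary points outside $\mathbb O$.

\section{Gradients and Stationary Points}
\label{sec:main}
This section rewrites the gradients relative to the standard pair, derives bounds at stationary points, and then proves the main theorems. Throughout, $\mathcal K$ is a compact subset of $\mathbb K$. The letter $c$ denotes positive constants that depend on $\mathcal K$ and the data, but not on $L$, $\eps$ or $D$. On $\mathcal K$, the matrices $A_K^j$ and the coefficients of $W$ and $W^{-1}$ decay at a uniform geometric rate.

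\subsection{The Gradient of the \texttt{OD-LQR} Cost}
Define
\[
\Gamma=[\Gamma_1\ \ \Gamma_2]=\sum_jW_j^\tr\mathcal C\hat A^j,\qquad Z=[Z_1;Z_2]=\hat A\Omega\,[0\ \ C]^\tr .
\]
Then
\begin{equation}
\label{eq:Gamma}
\Gamma(I-\lambda\hat A)^{-1}=\Pi\big(W^\sim\mathcal C(I-\lambda\hat A)^{-1}\big).
\end{equation}
For $D=0$, equations~\eqref{eq:filter} and~\eqref{eq:Omega} give $Z=\eps^2\sum_j\hat A^j\hat L\phi_j^\tr$. The block $Z_2=A_L\Omega_{22}C^\tr$ does not depend on $D$. Hence, for every $D$,
\begin{equation}
\label{eq:Z2}
\Phi Z_2=\eps^2\,\Pi(q\phi^\sim),\qquad\text{so that}\qquad \eps^2q=\Pi(\Phi Z_2\psi^\sim).
\end{equation}

\begin{lemma}[Policy Gradient]
\label{lem:grad}
We have $\nabla f=-2\Gamma_1\Sigma_K$, $\nabla_LJ=-2(\tilde S_{21}Z_1+\tilde S_{22}Z_2)$, and
\begin{equation}
\label{eq:gradK}
\nabla_KJ=\nabla f-2\sum_j\Gamma\hat A^j\big(\eps[D;D]+ZL^\tr\big)(A_K^\tr)^j .
\end{equation}
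Moreover, $\|\tilde K\|\le c\|\nabla f(K)\|$ on $\mathcal K$.
\end{lemma}

\begin{proof}
With $\hat B=[B;0]$ and $\bar F=[I\ \ {-I}]$, the gradient formulas of~\cite[Lemma~4]{odlqr} read
\[
\nabla_KJ=-2(\hat B^\tr S\hat A-RK\bar F)\Omega\bar F^\tr,\qquad \nabla_LJ=-2[0\ \ I]SZ .
\]
By Lemma~\ref{lem:cost}a), $\hat B^\tr S\hat A-RK\bar F=H^{1/2}\mathcal C+\hat B^\tr\tilde S\hat A$. This equals $\Gamma$, because $\mathcal C\hat A^j\hat B=W_{j+1}$. Since $\xi_{t+1}=A_K\xi_t+LCe_t$, the matrix $\Omega\bar F^\tr=\sum_t\mathbb E[\bar z_t\xi_t^\tr]$ satisfies
\[
\Omega\bar F^\tr=[X;0]+\eps[D;D]+ZL^\tr+\hat A\,\Omega\bar F^\tr A_K^\tr .
\]
Iterating this equation gives~\eqref{eq:gradK}, and the terms that remain at $\eps=0$ give $\nabla f$. Inverting~\eqref{eq:Gamma} yields $H^{1/2}\tilde K=\sum_j(W^{-1})_j^\tr\Gamma_1A_K^j$. Together with $\Sigma_K\succeq X$, this proves the last claim.
\end{proof}

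For $D=0$ we need a second form of the gradient. Let
\[
h=\Pi(W^\sim\mathcal T)=\Gamma(I-\lambda\hat A)^{-1}\hat L,\qquad
\Psi=\Pi(h\phi^\sim)=\eps^{-2}\Gamma(I-\lambda\hat A)^{-1}Z,
\]
and put $\mu=\sum_jh_j\eta_j^\tr$ and $N=(\lambda I-A_\star^\tr)^{-1}C^\tr$. The function $\Psi$ plays the role of the frequency-domain optimality residual in~\cite{li,zheng}.

\begin{lemma}[Residual Identity]
\label{lem:res}
Let $D=0$. Then
\begin{gather}
\tfrac12\,\dd g=\langle\mathcal T,\dd\mathcal T_K+\dd W\,q\rangle+\langle\mu,\dd K\rangle-\langle\Psi,\Phi\,\dd L\rangle,\label{eq:dg}\\
\Psi\psi^\sim=h-\mu N,\label{eq:res}
\end{gather}
and $\|\mathcal T\|_2+\|\mu\|\le c\|h-\mu N\|_2$ for $K\in\mathcal K$.
\end{lemma}

\begin{proof}
We have $\dd\eta=-(I-\lambda A_L)^{-1}\dd L\,\phi$, so $\dd q=\dd K\,\eta-\Phi\,\dd L\,\phi$. This gives~\eqref{eq:dg}.

Write $\Pi(h\eta^\sim)=\mu+\lambda\Lambda$ with $\Lambda$ stable. The definition of $\phi$ gives $\Psi=h+\Lambda C^\tr$, and~\eqref{eq:eta} gives $\mu+\lambda\Lambda=\Psi\tilde L^\tr+\Lambda A_\star^\tr$. Eliminating $\Lambda$ yields $\Psi(I-\tilde L^\tr N)=h-\mu N$. Since $\psi^\sim=I-\tilde L^\tr N$, this is~\eqref{eq:res}.

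The function $\mu N$ contains only negative powers of $\lambda$, so it is orthogonal to $h$. Observability of $(C,A_\star)$ gives $\|\mu\|\le c\|\mu N\|_2$, and $\mathcal T=\Pi((W^{-1})^\sim h)$ gives $\|\mathcal T\|_2\le c\|h\|_2$.
\end{proof}

\subsection{Bounds at Stationary Points}
We first confine $K$ to a compact set, using two standard facts~\cite{bcr,vdd}. A semialgebraic subset of $(0,\infty)\times\mathbb R^k$ that has points with arbitrarily small first coordinate contains the graph of a semialgebraic map on some interval $(0,t_1)$. Such a map has a convergent Puiseux expansion at $0$, which may be differentiated termwise. These facts apply here because $\mathbb K$ and $\mathbb L$ are semialgebraic and $J$ is rational.

\begin{lemma}[Confinement]
\label{lem:confine}
There are $\eps_1>0$ and a compact set $\mathcal K\subset\mathbb K$ such that every stationary point with $\eps,\|D\|\le\eps_1$ has $K\in\mathcal K$. If $D=0$, the supremum of $\eps^2g$ over all stationary points tends to $0$ as $\eps\to0$.
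\end{lemma}

\begin{proof}
Let $M\succeq0$ be the value matrix in the coordinates $[\xi;e]$. Then $M_{11}=S_{11}$ and
\[
J=\Tr(M_{11}X)+2\eps\Tr(M_{12}D)+\eps^2\Tr(M_{22}E).
\]
For small $D$ it follows that
\begin{equation}
\label{eq:M}
2\eps\|M_{12}\|\le\Tr M_{11}+\eps^2\Tr M_{22}\le cJ .
\end{equation}

Suppose that for every $t>0$ there is a stationary point with $\eps,\|D\|\le t$ and $J\ge1/t$. Choose $(\eps,D,K,L)$ as a semialgebraic function of $t$. The Puiseux expansions give $0<\eps'/\eps=O(1/t)$ and $D'=O(1)$, so $(\eps D)'=O(\eps)$. By stationarity, the derivatives of $K$ and $L$ do not contribute to $\dd J/\dd t$. Hence, by~\eqref{eq:M},
\[
\frac{\dd J}{\dd t}=2\Tr\big(M_{12}(\eps D)'\big)+2\eps\eps'\Tr(M_{22}E)\ge-c_1J
\]
for small $t$ and some constant $c_1$. Thus $\exp(c_1t)J$ is nondecreasing, and $J$ stays bounded as $t\to0$. This is a contradiction. The stationary values are therefore uniformly bounded for small $\eps$ and $D$. The first claim follows from~\eqref{eq:M} and Lemma~\ref{lem:cost}b).

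If the second claim fails, there are $\delta_0>0$ and a semialgebraic curve of stationary points of $f+tg$, with $t=\eps^2$, on which $tg\ge\delta_0$. Along this curve $\frac{\dd}{\dd t}(f+tg)=g\ge\delta_0/t$. Then $f+tg\to-\infty$ as $t\to0$, although $f+tg\ge0$.
\end{proof}

The next estimate involves no stability margin of $A_L$, even though $\Omega$ is unbounded near the boundary of $\mathbb L$.

\begin{lemma}[Margin-free Bound]
\label{lem:margin}
Let $K\in\mathcal K$, $L\in\mathbb L$ and $\nabla_LJ=0$. With $\delta=(1+\|L\|)^{3n^2}\eps(\eps+\|D\|)$,
\[
\Big\|\sum_j\Gamma\hat A^jZL^\tr(A_K^\tr)^j\Big\|+\eps^2\|q\|_2\le c\,\delta\,\|\tilde K\| .
\]
\end{lemma}

\begin{proof}
From $\tilde S_{21}Z_1+\tilde S_{22}Z_2=0$ we get $Z^\tr\tilde SZ+Z_2^\tr\tilde S_{22}Z_2=Z_1^\tr\tilde S_{11}Z_1$. Taking traces,
\begin{equation}
\label{eq:pyth}
\|\mathcal C(I-\lambda\hat A)^{-1}Z\|_2^2+\|W\Phi Z_2\|_2^2\le c\|\tilde K\|^2\|Z_1\|^2 .
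\end{equation}
By~\eqref{eq:Gamma}, \eqref{eq:Z2} and $\|\psi\|_\infty\le c(1+\|L\|)$, the quantity to be bounded is at most $c(1+\|L\|)\|\tilde K\|\|Z_1\|$. Since $2n^2+n\le3n^2$, it remains to prove
\begin{equation}
\label{eq:Z1}
\|Z_1\|\le c(1+\|L\|)^{2n^2+n-1}\eps(\eps+\|D\|).
\end{equation}

The matrices $\Theta_j=[I\ \ 0]\hat A^jZ$ satisfy $\Theta_0=Z_1$ and $\Theta_{j+1}=A_{K^\star}\Theta_j+BH^{-1/2}\mathcal C\hat A^jZ$. By~\eqref{eq:pyth}, $\sum_j\|\Theta_j\|^2\le c_0^2\|Z_1\|^2$, with $c_0$ independent of $L$. Fix $r\in(0,1)$ such that $2^nc_0\sqrt{1-r}\le1/2$.

Let $\chi_L(\lambda)=\det(I-\lambda A_L)=\prod_i(1-\nu_i\lambda)$ and $\pi(\lambda)=\chi_L(\lambda)/\chi_L(r\lambda)$. Each factor
\[
\frac{1-\nu_i\lambda}{1-r\nu_i\lambda}=1-\frac{(1-r)\nu_i\lambda}{1-r\nu_i\lambda}
\]
has modulus at most $2$ on the circle and lies within $\sqrt{1-r}$ of $1$ in $\|\cdot\|_2$. Telescoping the product gives $\|\pi-1\|_2\le2^n\sqrt{1-r}$. By the Cauchy--Schwarz inequality,
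\begin{equation}
\label{eq:lower}
\|\pi(\hat A)Z\|\ge\Big\|\sum_j\pi_j\Theta_j\Big\|\ge\tfrac12\|Z_1\| .
\end{equation}

On the other hand, $Z=\sum_t\hat A^{t+1}[Y_{12};Y_{22}](CA_L^t)^\tr$. Writing $\operatorname{adj}(I-\lambda A_L)=\sum_{t<n}U_t\lambda^t$, we obtain the finite sum
\[
\chi_L(\hat A)Z=\sum_{t<n}\hat A^{t+1}[Y_{12};Y_{22}](CU_t)^\tr .
\]
Its norm is at most $c(1+\|L\|)^{2n-1}\eps(\eps+\|D\|)$. Also $|\det(I-r\nu_i\hat A)|\ge(1-r)^{2n}$, so Cramer's rule gives $\|\chi_L(r\hat A)^{-1}\|\le c(1+\|L\|)^{n(2n-1)}$. These two bounds and~\eqref{eq:lower} prove~\eqref{eq:Z1}.
\end{proof}

For $d=1$ the set $\mathbb L$ is bounded, because the coefficients of $\chi_L$ are an invertible affine function of $L$. For $d\ge2$ it is not, and we use a different estimate.

\begin{lemma}[Gain-free Bound]
\label{lem:single}
Let $m=1$ and $D=0$. If $(K,L)\in\mathcal K\times\mathbb L$ is observable and $\nabla_Lg=0$, then
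\[
\|\nabla_Kg\|\le c\,(1+g)\,\|\tilde K\| .
\]
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Unobservable Pairs}
Let $\mathcal N$ be the unobservable subspace of $(K,A_L)$. If the range of $L'-L$ lies in $\mathcal N$, induction gives $KA_{L'}^j=KA_L^j$ for all $j$. Such a change preserves $\mathcal N$, $q$ and the trajectories $(x_t,u_t)$. It can place the eigenvalues of $A_{L'}|_{\mathcal N}$ freely, since $(C|_{\mathcal N},A_L|_{\mathcal N})$ is observable. Part b) below is the \texttt{OD-LQR} counterpart of~\cite[Theorem~3.1]{zheng}, and it uses the same idea of testing the residual at hidden poles.

\begin{proposition}
\label{prop:hidden}
\begin{enumerate}
\item[a)] If $d=1$, then $J$ has a global minimizer for every $Y\succ0$.
\item[b)] If $D=0$, then every unobservable local minimizer is global, for all $m$, $d$ and $\eps$.
\end{enumerate}
\end{proposition}

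\begin{proof}
a) Since $J\ge\lambda_{\min}(Y)\Tr\tilde S$, the quantities $f(K)$ and $\|W\Phi\|_2$ are bounded along a minimizing sequence. Hence $K$ stays in a compact subset of $\mathbb K$, and $\|\Phi\|_2$ is bounded. As $\mathbb L$ is bounded, a subsequence converges to a pair $(K,L)$ with $K\in\mathbb K$. Fatou's lemma gives $\sum_j\|KA_L^j\|^2<\infty$, so $A_L$ is stable on $\mathbb R^n/\mathcal N$. Choose $L'$ as above with $A_{L'}|_{\mathcal N}$ stable. Then $L'\in\mathbb L$, and Fatou's lemma gives $J(K,L')\le\inf J$.

b) Let $L'$ be close to $L$, with the range of $L'-L$ in $\mathcal N\ne0$. Then $(K,L')$ is also a local minimizer, with the same $q$, $\mathcal T$ and $h$. By~\eqref{eq:dg} and $\nabla_KJ=0$, it has the same $\mu$. Differentiate $\mu$ at $L'$ in a direction $va^\tr$ with $v\in\mathcal N$ and $a\in\mathbb R^d$. This gives
\[
\sum_j\Psi_ja\,(A_{L'}^jv)^\tr=0,
\]
where $\Psi$ is evaluated at $L'$. By linearity, $v$ may be a complex eigenvector, so $\Psi(\nu)=0$ at every eigenvalue $\nu$ of $A_{L'}|_{\mathcal N}$. By~\eqref{eq:res}, the rational function $h-\mu N$, which does not depend on $L'$, vanishes at each such $\nu$ outside the spectrum of $A_\star$.

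There are infinitely many of these $\nu$, because the trace of $A_{L'}|_{\mathcal N}$ is a nonconstant affine function of $L'$. Thus $h-\mu N=0$, and Lemma~\ref{lem:res} gives $\mathcal T=0$. So $g=0$ and $\nabla g=0$. It follows that $\nabla f=0$ and $K=K^\star$.
\end{proof}

\subsection{Structure of the Stationary Set}
We can now determine the stationary points without assuming that either gain is standard.

\begin{theorem}
\label{thm:main}
Let $D=0$. There is $\eps_0>0$, depending only on the data, such that the following statements hold for $0<\eps\le\eps_0$.
\begin{enumerate}
\item[a)] If $d=1$, the set of stationary points of $J$ in $\mathbb K\times\mathbb L$ equals the set $\mathbb O$ of global minimizers.
\item[b)] If $\min(m,d)=1$, every observable stationary point and every local minimizer lies in $\mathbb O$.
\item[c)] For all $m$ and $d$, every stationary point with $\|L\|\le\eps^{-1/(2n^2)}$ lies in $\mathbb O$.
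\end{enumerate}
\end{theorem}

\begin{proof}
Take $\mathcal K$ from Lemma~\ref{lem:confine}. In case c), the quantity $\delta$ of Lemma~\ref{lem:margin} is at most $c\,\eps^{1/2}$. Lemmas~\ref{lem:grad} and~\ref{lem:margin} give
\[
\|\tilde K\|\le c\|\nabla f\|\le c\,\eps^{1/2}\|\tilde K\| .
\]
Hence $\tilde K=0$ for small $\eps$, and then $q=0$ by Lemma~\ref{lem:margin}. This proves c). Part a) follows because $\mathbb L$ is bounded for $d=1$.

For b), it remains to treat $m=1$. At an observable stationary point, Lemma~\ref{lem:single} gives
\[
\|\tilde K\|\le c\|\nabla f\|=c\,\eps^2\|\nabla_Kg\|\le c\,(\eps^2+\eps^2g)\|\tilde K\| .
\]
By Lemma~\ref{lem:confine}, the last factor multiplying $\|\tilde K\|$ is below $1$ at all stationary points once $\eps$ is small. So $\tilde K=0$, and again $q=0$ by Lemma~\ref{lem:margin}. Unobservable local minimizers are covered by Proposition~\ref{prop:hidden}b).
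\end{proof}

\begin{remark}
By~\eqref{eq:filter}, $\dim\ker A_\star\ge d$, so the standard pair is unobservable when $m<d$. An observable pair with $q=0$ has $L=L^\star$. Thus, for $m=1<d$, $D=0$ and small $\eps$, there is no observable stationary point at all.
\end{remark}

For $D\ne0$, the standard pair is in general not stationary~\cite{odlqr}. The next theorem identifies what takes its place.

\begin{theorem}
\label{thm:corr}
Let $d=1$ and let $(K^\star,L^\star)$ be observable. There are $\eps_0,c>0$, depending only on the data, such that $J$ has exactly one stationary point $(K^\ddagger,L^\ddagger)$ in $\mathbb K\times\mathbb L$ whenever $0<\eps\le\eps_0$ and $\|D\|\le\eps_0$. This point is observable, it is the global minimizer, its Hessian is positive definite, and
\begin{equation}
\label{eq:dist}
\|K^\ddagger-K^\star\|\le c\,\eps\|D\|,\qquad \|L^\ddagger-L^\star\|\le c\,\|D\|(\eps+\|D\|).
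\end{equation}
\end{theorem}

\begin{proof}
A global minimizer exists by Proposition~\ref{prop:hidden}a). Let $(K,L)$ be any stationary point, and take $\mathcal K$ from Lemma~\ref{lem:confine}. The matrices $\hat A$ are stable and uniformly bounded, so Schur triangularization gives $\|\hat A^j\|\le c(1+j)^{2n}$. Hence $\|\Gamma\|\le c$, and the term of~\eqref{eq:gradK} containing $[D;D]$ has norm at most $c\,\eps\|D\|$. Lemmas~\ref{lem:grad} and~\ref{lem:margin} give
\[
\|\tilde K\|\le c\,\eps\|D\|+c\,\eps(\eps+\|D\|)\|\tilde K\| ,
\]
which proves the first bound in~\eqref{eq:dist}. Lemma~\ref{lem:margin} then gives $\|q\|_2\le c\|D\|(\eps+\|D\|)$. Since $K$ is close to $K^\star$ and $(K^\star,A_\star)$ is observable,
\[
\|\tilde L\|\le c\|K(I-\lambda A_\star)^{-1}\tilde L\|_2=c\|q\psi\|_2\le c\|q\|_2 .
\]
So every stationary point satisfies~\eqref{eq:dist} and, for small $\eps_0$, is observable.

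For uniqueness, put $K=K^\star-\eps\kappa$. Then $J=\Tr(PY_{11})+\eps^2\mathcal J$, where
\begin{equation}
\label{eq:scaled}
\mathcal J(\kappa,L;\eps,D)=\sum_t\mathbb E\big\|H^{1/2}(\kappa x_t+Ke_t/\eps)\big\|^2 .
\end{equation}
The dynamics and the initial correlation of $[x_t;e_t/\eps]$ are polynomial in $(\kappa,L,\eps,D)$. Thus $\mathcal J$ extends smoothly to $\eps=0$. By~\eqref{eq:Omega},
\[
\mathcal J(\kappa,L;0,0)=\text{const}+\Tr(H\kappa\Sigma_{K^\star}\kappa^\tr)+\|H^{1/2}K^\star(I-\lambda A_L)^{-1}\tilde L\|_2^2 .
\]
By observability, this function has a positive definite Hessian at $(0,L^\star)$. For small $\eps$ and $D$, the Hessian of $\mathcal J$ is therefore positive definite on a fixed ball around $(0,L^\star)$. By~\eqref{eq:dist}, this ball contains every stationary point, so there is only one.
\end{proof}

In this regime, the stationary point described by the Sylvester equations of~\cite[Theorem~2]{odlqr} thus exists, is unique and is globally optimal. The theorem covers an observer initialized with a slightly noisy copy of $x_0$, since $\mathbb E[e_0x_0^\tr]=0$ means $D=-\eps E$.

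\section{Examples}
\label{sec:examples}
This section shows, by analytical examples, that the conditions on the dimensions, on $\eps$ and on $D$ cannot be dropped.

\subsection{Plants with Several Outputs}
\begin{theorem}
\label{thm:mimo}
Let $m\ge1$, $d\ge2$, $X=E=I$ and $D=0$. There is a plant of order $n=m+d-1$, with $B$ of full column rank, that has the following property. For every sufficiently small $\eps$, $J$ has a stationary point whose cost exceeds the minimum by at least a positive constant independent of $\eps$. If $m\ge2$, this point is observable.
\end{theorem}

\begin{proof}
Let $\mathbf e_i$ be the unit vectors, with indices modulo $n$. Set
\[
A\mathbf e_i=\mathbf e_{i+1}\ (i<n),\quad A\mathbf e_n=\tfrac12\mathbf e_1,\quad
B=A[\mathbf e_d\ \cdots\ \mathbf e_n],\quad C=[\mathbf e_1\ \cdots\ \mathbf e_{d-1}\ \mathbf e_n]^\tr,
\]
with $Q=3\mathbf e_1\mathbf e_1^\tr$ and $R=I$. Assumption~\ref{ass} holds and $A$ is stable.

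Call a pair \emph{cyclic} if the rows of $K$ are $k_i\mathbf e_i^\tr$ for $d\le i\le n$, and $A_L\mathbf e_i=l_i\mathbf e_{i+1}$ for all $i$. The weight $l_i$ is free if coordinate $i$ is measured, and it equals $1$ otherwise. For a cyclic pair, all blocks of $S$ and $\Omega$ are diagonal. The formulas quoted in the proof of Lemma~\ref{lem:grad} then show that $\nabla J$ is tangent to the cyclic pairs. It therefore suffices to find a stationary point among them.

At $K=0$ we have $(S_{11})_{ii}=1$ for $i\ge2$, and $(\Sigma_K)_{ii}=i+n/3$. As a function of $k$, therefore,
\[
\nabla f(0)=-2\mathbf v,\qquad \mathbf v=(i+n/3)_{i=d}^n .
\]
In particular $f(0)>0$. The cost of the points constructed below tends to $\Tr P+f(0)$ as $\eps\to0$, whereas the minimum tends to $\Tr P$.

\emph{Case $m=1$.} Take $K=0$, which gives $\nabla_LJ=0$, and let all weights except $l_{n-1}$ vanish. Then $A_L$ is nilpotent and
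\[
\frac{\partial J}{\partial k_n}=-2\sum_t\mathbb E\big[(x_t)_n(x_t-e_t)_n\big]=-2\Big[(1+\eps^2)\frac{4n}{3}-\eps^2(1+l_{n-1})\Big].
\]
One value of $l_{n-1}$ makes this vanish.

\emph{Case $m\ge2$.} Where $l_1,\dots,l_{d-1}\ne0$, use the coordinates
\[
\tau=1/l_{d-1},\qquad \alpha=k/\tau\in\mathbb R^m,\qquad \omega=l_1\cdots l_n,\qquad \sigma_j=l_j\cdots l_{d-2}\quad(j\le d-2),
\]
and put $\sigma_{d-1}=1$. Stability of $A_L$ means $|\omega|<1$. We have $J=\Tr P+f(\tau\alpha)+\eps^2G$, where $G$ is the sum over $j$ of the costs from $x_0=e_0=\mathbf e_j$.

These costs depend on $L$ only through the signals $KA_L^t\mathbf e_j$. When the error reaches a coordinate $i\ge d$ after $s$ passages from $n$ to $1$, the only nonzero entry of this signal is $\sigma_j\alpha_i\omega^s$ if $j<d$, and $\tau\alpha_i\omega^s$ if $j\ge d$. Hence $G$ extends smoothly to $\tau=0$, where $K=0$ and
\[
G=\text{const}+\sum_{j<d}G_0(\sigma_j\alpha,\omega).
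\]
To compute $G_0$, put $\varsigma=\mathbf 1^\tr\alpha$, where $\mathbf 1$ is the all-ones vector. The values of the state at its visits to coordinate $1$ obey $p_{s+1}=(p_s+\varsigma\omega^s)/2$ with $p_0=1$. Summing $3p_s^2+\|\alpha\|^2\omega^{2s}$ and dropping a constant gives
\[
G_0(\alpha,\omega)=\frac{2\varsigma}{1-\omega/2}+\frac1{1-\omega^2}\Big(\varsigma^2\,\frac{1+\omega/2}{1-\omega/2}+\|\alpha\|^2\Big).
\]

We minimize $G_0$ subject to $\mathbf v^\tr\alpha=0$. As $\mathbf v$ is not parallel to $\mathbf 1$, the least value of $\|\alpha\|^2$ for given $\varsigma$ is $\vartheta\varsigma^2$ for some finite $\vartheta>0$. The function $G_0$ is a strictly convex quadratic in $\alpha$, and its constrained minimum over $\alpha$ is
\[
-\frac{1-\omega^2}{(1+\vartheta)(1-\omega/2)(1-b\omega)},\qquad b=\frac{\vartheta-1}{2(\vartheta+1)}\in\big(-\tfrac12,\tfrac12\big).
\]
Write $\omega=\tanh r$, $\frac12=\tanh r_1$ and $b=\tanh r_2$. The minimum becomes a negative multiple of
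\[
\big[\cosh(2r-r_1-r_2)+\cosh(r_1-r_2)\big]^{-1}.
\]
It has a nondegenerate minimum at $r=(r_1+r_2)/2>0$. So $G_0$ has a constrained minimizer $(\alpha^0,\omega^0)$ with $\alpha^0\ne0$, $\omega^0>0$ and a positive definite constrained Hessian. The same holds for $G|_{\tau=0}$ at $(\alpha^0,\omega^0)$ with all $\sigma_j=1$. Indeed, its second variation is a sum of positive definite forms in $(\dd\alpha+\alpha^0\dd\sigma_j,\dd\omega)$, and $\dd\sigma_{d-1}=0$.

At this point $\nabla_\alpha G=2\theta^0\mathbf v$ for some multiplier $\theta^0$. This gradient is a multiple of $\mathbf 1$ plus a nonzero multiple of $\alpha^0$. The vector $\alpha^0$ is orthogonal to the positive vector $\mathbf v$, so it is not parallel to $\mathbf 1$. Hence $\theta^0\ne0$.

Now substitute $\tau=\eps^2\theta$. The function $\eps^{-2}(J-\Tr P-f(0))$ extends smoothly to $\eps=0$, where it equals the Lagrangian $G|_{\tau=0}-2\theta\mathbf v^\tr\alpha$. Its Hessian at the point just found is a nonsingular bordered matrix. For all small $\eps$, the implicit function theorem gives a nearby critical point at which $\theta$, $\alpha$, $\omega$ and all $\sigma_j$ are nonzero. This is a stationary point of $J$. It is observable because $k\ne0$ and all $l_i\ne0$.
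\end{proof}

In both cases $\|L\|$ is of order $\eps^{-2}$. The power-law threshold in Theorem~\ref{thm:main}c) is thus of the right type, although we do not claim that its exponent is optimal.

\subsection{Inaccurate Initial Estimates}
For $m=d=1$, exchanging controller poles with observer poles preserves the transfer function of the compensator~\cite{friedland}. We show that every such exchange can produce a strict local minimizer.

\begin{theorem}
\label{thm:many}
Let $X=E=I$ and $D=0$. For every $n\ge1$, there is a plant with $m=d=1$ such that, for all sufficiently large $\eps$, $J$ has at least $\binom{2n}{n}-1$ observable local minimizers that have positive definite Hessians and are not global.
\end{theorem}

\begin{proof}
Let $A=\diag(a_i)$ with $0<a_1<\dots<a_n<1$. Take $B=C^\tr=\mathbf 1$, $R=1$ and $Q=\theta\diag((1-a_i^2)/a_i)$, where $\theta>0$ is small. Put $\chi_A=\det(I-\lambda A)$ and $\chi_\star=\det(I-\lambda A_\star)$.

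The function $U=C(I-\lambda A_\star)^{-1}$ equals $(\chi_A/\chi_\star)C(I-\lambda A)^{-1}$. By~\eqref{eq:filter}, $UU^\sim$ is a positive constant. Hence
\[
\sum_i\frac{\lambda}{(1-a_i\lambda)(\lambda-a_i)}=\text{const}\cdot\frac{\chi_\star(\lambda)\chi_\star(1/\lambda)}{\chi_A(\lambda)\chi_A(1/\lambda)} .
\]
The left side changes sign on each interval $(a_i,a_{i+1})$, so each of these intervals contains an eigenvalue of $A_\star$. The remaining eigenvalue is $0$, by~\eqref{eq:filter}. As $A$ and $A_\star$ share no eigenvalue, $(A,L^\star)$ is controllable.

As $\theta\to0$, we have $P/\theta\to\diag(1/a_i)$ and $K^\star/\theta\to C$. For small $\theta$, therefore, $A_{K^\star}$ and $A_\star$ together have $2n$ distinct real eigenvalues, $(A_{K^\star},L^\star)$ is controllable, and $(K^\star,A_\star)$ is observable. In particular, the standard compensator is minimal.

At the standard pair, $\mathcal T=0$, and the coefficients of $\dd\mathcal T$ are proportional to
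\[
\dd K\,A_{K^\star}^jL^\star+K^\star A_\star^j\,\dd L .
\]
If all of them vanish, both summands vanish, because the two spectra are disjoint. Then $\dd K=0$ and $\dd L=0$. So $g$ has a positive definite Hessian at the standard pair.

Up to a constant, $g$ is the cost incurred from $\xi_0=0$, so it depends only on the compensator's transfer function. The plant is minimal, so the pole-placement equation determines this transfer function from $p=\det(zI-A_K)\det(zI-A_L)$. Thus $g$ is a function of $p$. The map $(K,L)\mapsto p$ is a local diffeomorphism wherever the two factors are coprime.

Each of the $\binom{2n}{n}$ ways of dividing the $2n$ standard poles between $A_K$ and $A_L$ therefore gives a zero of $g$ with a positive definite Hessian. Each of these pairs is observable, being an order-$n$ realization of a transfer function of degree $n$. By the implicit function theorem, $g+\eps^{-2}f$ has an observable local minimizer with a positive definite Hessian near each of them when $\eps$ is large. By Lemma~\ref{lem:cost}c), the standard pair is the only global minimizer.
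\end{proof}

\subsection{First-order Plants}
\begin{proposition}
\label{prop:scalar}
Let $n=m=d=1$ and $D=0$. If $\mathbb E[e_0^2]\le\mathbb E[\xi_0^2]$, every stationary point is a global minimizer. If $\mathbb E[e_0^2]>\mathbb E[\xi_0^2]$, this fails for some plant.
\end{proposition}

\begin{proof}
By scaling, take $B=C=E=1$, so that $L^\star=A$. Write $\alpha=A_K$, $\beta=A_L$ and $\alpha_\star=A_{K^\star}$. Then
\[
\phi=\frac1{1-\beta\lambda},\qquad W=H^{1/2}\,\frac{1-\alpha_\star\lambda}{1-\alpha\lambda}.
\]
By~\eqref{eq:gradK} and~\eqref{eq:dg}, stationarity means
\begin{equation}
\label{eq:scalar}
K\Psi(\beta)=0,\qquad \frac{\Gamma_1X}{1-\alpha^2}+\eps^2L\Psi(\alpha)=0 .
\end{equation}
A stationary point with $K=K^\star$ is optimal by Lemma~\ref{lem:margin}. We therefore assume $\Gamma_1\ne0$ and prove $X<\eps^2$.

If $K=0$, then $|A|<1$ and $\Psi=\Gamma_1A/[(1-A\beta)(1-A\lambda)]$. So~\eqref{eq:scalar} reads $X/\eps^2=A(\beta-A)/(1-A\beta)$. This has a solution $\beta\in(-1,1)$ exactly when $X<|A|\eps^2$. Choosing $X/\eps^2<A<1$, for which $K^\star\ne0$, also proves the second claim.

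If $K\ne0$, then~\eqref{eq:scalar} forces $L\ne0$ and $\alpha\ne\beta$. The Riccati equation gives $H(x-\alpha_\star)(1-\alpha_\star x)=Qx+R(x-A)(1-Ax)$. Put
\[
\varpi(x)=\frac{Hx(x-\alpha_\star)(1-\alpha_\star x)}{(A-x)(1-x^2)}=\frac{x}{1-x^2}\Big[\frac{Qx}{A-x}+R(Ax-1)\Big],
\]
so that $K\varpi(\alpha)=\alpha\Gamma_1$. Partial fractions give
\[
\mathcal T=\frac{H^{1/2}}{\alpha-\beta}\Big[\frac{L\alpha(\alpha-\alpha_\star)}{1-\alpha\lambda}-\frac{K\beta(\beta-\alpha_\star)}{1-\beta\lambda}\Big].
\]
For stable $U$ and $|a|<1$ we have $\Pi(U^\sim/(1-a\lambda))=U(a)/(1-a\lambda)$. Hence
\[
\Psi=\frac{KL}{(\alpha-\beta)(1-\alpha\beta)}\Big[\frac{\varpi(\alpha)}{1-\alpha\lambda}-\frac{\varpi(\beta)}{1-\beta\lambda}\Big],
\]
and~\eqref{eq:scalar} becomes
\begin{equation}
\label{eq:scalar2}
\varpi(\beta)=\frac{1-\beta^2}{1-\alpha\beta}\,\varpi(\alpha),\qquad
\frac X{\eps^2}=\frac{L^2\alpha(\beta-\alpha)}{(1-\alpha\beta)^3}.
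\end{equation}
After changing the signs of $A$, $\alpha$ and $\beta$ if necessary, $0<\alpha<\beta$. We claim that $|L|=|A-\beta|\le(1-\alpha\beta)/\beta$.
\begin{itemize}
\item If $\alpha\le A\le1/\beta$, this is immediate.
\item If $A>1/\beta$, then $\varpi(\beta)>0$, and~\eqref{eq:scalar2} gives $\varpi(\alpha)>\varpi(\beta)$. But both factors of $\varpi$ are then positive and increasing on $[\alpha,\beta]$, a contradiction.
\item If $A<\alpha$, then $x(1-Ax)/(1-x^2)$ is positive and increasing on $[\alpha,\beta]$, and hence so is $(A-x)\varpi(x)$. Thus $(\alpha-A)/(\beta-A)\le(1-\beta^2)/(1-\alpha\beta)$, which rearranges to the claim.
\end{itemize}
With $s=\alpha/\beta\in(0,1)$, we conclude that $X/\eps^2\le s(1-s)/(1-s\beta^2)<1$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:corr} also needs its bound on $D$. Take $A=B=C=R=X=E=1$, and choose $Q$ so that $\alpha_\star=0.99$. At $\eps=0$ and $D=1$, the function~\eqref{eq:scaled} is a strictly convex quadratic in $\kappa$. Its minimum over $\kappa$ is a positive multiple of
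\[
\frac{(\beta-\alpha_\star)^2}{(1-\beta^2)(1-\alpha_\star\beta)^2}.
\]
This ratio is below $1$ at $\beta=0$ and $\beta=\alpha_\star$, and above $1$ at $\beta=\pm\frac12$ and near $\beta=1$. So there are two rectangles in $(\kappa,\beta)$, with disjoint interiors, on each of which the minimum of $\mathcal J$ is strictly below its boundary values. This persists for $D<1$ close to $1$ and all small $\eps$, and gives two local minimizers.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
We have studied when stationarity certifies optimality in \texttt{OD-LQR}. For a sufficiently small initial error that is uncorrelated with the initial estimate, it does so for all plants exactly when there is one output. Among observable pairs, it does so for all plants exactly when there is one input or one output. For one output and an observable standard pair, a unique and optimal stationary point persists under small correlation. With a large error, exponentially many suboptimal local minimizers can appear. Two questions remain open: explicit thresholds for $n\ge2$, and whether suboptimal \emph{local minimizers} can persist as $\eps\to0$ when $m,d\ge2$.

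\appendix[Proof of Lemma~\ref{lem:single}]
Let $\chi_K=\det(I-\lambda A_K)$ and $\chi_K^\flat=\det(\lambda I-A_K)=\lambda^n\chi_K^\sim$. Define $\chi_L,\chi_L^\flat$ and $\chi_\star,\chi_\star^\flat$ in the same way from $A_L$ and $A_\star$. Each $\chi$ has its zeros outside the closed unit disc. Each $\chi^\flat$ is monic of degree $n$ and has its zeros in the open disc. Since $m=1$, $H$ and $W$ are scalar. We first prove
\begin{equation}
\label{eq:key}
\|h-\mu N\|_2\le c\,\|h-Hq\|_2 .
\end{equation}

\emph{Step 1: stationarity as divisibility.} By~\eqref{eq:dg}, $\nabla_Lg=0$ means $K\Psi^{(i)}(A_L)=0$ for each entry $\Psi^{(i)}$ of $\Psi$. The matrix $\Psi^{(i)}(A_L)$ commutes with $A_L$, so observability gives $\Psi^{(i)}(A_L)=0$. As $K$ is a single row, the minimal polynomial of $A_L$ is $\chi_L^\flat$. Moreover, $\chi_K\chi_L\Psi$ is a polynomial of degree at most $2n-1$. Therefore
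\[
\Psi=\frac{\chi_L^\flat\,s}{\chi_K\chi_L}
\]
for a polynomial row $s$ of degree at most $n-1$. Define
\[
b=\chi_\star^\flat\,s\,\psi^\sim,\qquad b^\flat=\lambda^{2n-1}b^\sim=\chi_\star\psi\,\lambda^{n-1}s^\sim .
\]
Both are polynomials of degree at most $2n-1$. By~\eqref{eq:res},
\begin{equation}
\label{eq:b}
\chi_L^\flat\,b=\chi_L\chi_K\chi_\star^\flat\,(h-\mu N).
\end{equation}
On the circle $|\chi_L^\flat|=|\chi_L|$. So $\|b\|_2$ and $\|h-\mu N\|_2$ agree up to constant factors, uniformly on $\mathcal K\times\mathbb L$.

\emph{Step 2: two polynomial identities.} By~\eqref{eq:eta}, $\chi_\star\eta\psi$ and $\chi_\star q\psi$ are polynomials of degree at most $n-1$. Since
\[
h\psi=\Gamma_1(I-\lambda A_K)^{-1}(L^\star\psi+\lambda Bq\psi)+\Gamma_2\eta\psi,
\]
the function $\chi_K\chi_\star h\psi$ is a polynomial of degree at most $2n-1$. Hence
\[
\zeta=\chi_K\chi_\star^\flat(h-\mu N)b^\flat,\qquad p=\chi_\star^\flat(Hq-\mu N)b^\flat
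\]
are scalar polynomials with $\deg\zeta\le4n-2$ and $\deg p\le3n-2$.

Multiplying~\eqref{eq:b} by $b^\flat$ gives $\chi_L^\flat bb^\flat=\chi_L\zeta$. As $\chi_L$ and $\chi_L^\flat$ are coprime, $\zeta=\chi_L^\flat v_1$ and $bb^\flat=\chi_Lv_1$, with $\deg v_1\le3n-2$. The scalar $bb^\flat$ equals $\lambda^{4n-2}(bb^\flat)^\sim$, so $\chi_Lv_1=\chi_L^\flat\lambda^{3n-2}v_1^\sim$. Using coprimeness again, $v_1=\chi_L^\flat v$ with $\deg v\le2n-2$. We obtain $v=\lambda^{2n-2}v^\sim$ and
\begin{align}
bb^\flat&=\chi_L\chi_L^\flat\,v,\label{eq:id1}\\
(\chi_L^\flat)^2v&=\chi_K\big[p+\chi_\star^\flat(h-Hq)b^\flat\big].\label{eq:id2}
\end{align}

\emph{Step 3: counting zeros in the limit.} Suppose that~\eqref{eq:key} fails. Then there is a sequence of pairs satisfying the hypotheses of the lemma, with $b\ne0$ and $\|h-Hq\|_2/\|b\|_2\to0$. The gains $L$ may be unbounded, but the coefficients of $\chi_L$ are bounded. Along a subsequence,
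\[
K\to\bar K\in\mathcal K,\qquad \chi_L\to\bar\chi,\qquad \chi_L^\flat\to\bar\chi^\flat,\qquad b/\|b\|_2\to\bar b\ne0 .
\]
Here $\bar\chi(0)=1$, and $\bar\chi^\flat$ is monic of degree $n$ with its zeros in the closed disc.

Multiplication by $\bar\chi\bar\chi^\flat$ is injective on polynomials of degree at most $2n-2$. So~\eqref{eq:id1} shows that $v/\|b\|_2^2$ converges to a polynomial $\bar v\ne0$. By~\eqref{eq:id2}, $p/\|b\|_2^2$ then converges to a polynomial $\bar p$ of degree at most $3n-2$, and
\[
(\bar\chi^\flat)^2\,\bar v=\chi_{\bar K}\,\bar p .
\]
The polynomials $\bar\chi^\flat$ and $\chi_{\bar K}$ are coprime. Hence $\bar p=(\bar\chi^\flat)^2p_0$ and $\bar v=\chi_{\bar K}p_0$, with $\deg p_0\le n-2$. The symmetry of $\bar v$ gives $\chi_{\bar K}p_0=\chi_{\bar K}^\flat\lambda^{n-2}p_0^\sim$. So $\chi_{\bar K}^\flat$, which has degree $n$, divides $p_0$. This forces $p_0=0$ and $\bar v=0$, a contradiction. Thus~\eqref{eq:key} holds.

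\emph{Step 4: the gradient bound.} We have
\[
h-Hq=\Pi(W^\sim\mathcal T_K)+\Pi\big((W^\sim W-H)q\big).
\]
Both $\|\mathcal T_K\|_2$ and $\|W^\sim W-H\|_\infty$ are at most $c\|\tilde K\|$. Lemma~\ref{lem:res} and~\eqref{eq:key} therefore give $\|\mathcal T\|_2+\|\mu\|\le c\|\tilde K\|(1+\|q\|_2)$. By~\eqref{eq:dg},
\[
\|\nabla_Kg\|\le2\|\mu\|+c\|\mathcal T\|_2(1+\|q\|_2)\le c\|\tilde K\|(1+\|q\|_2)^2 .
\]
Finally, $q=W^{-1}(\mathcal T-\mathcal T_K)$ gives $(1+\|q\|_2)^2\le c(1+g)$. \hfill$\square$

\end{document}
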